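# Segmenting Two-Sided Markets Within a Factor Below Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that does not set prices can still shape trade by dividing buyer and seller types into pools, each of which clears at its own price. Banerjee, Gollapudi, Kollias and Munagala (WWW 2017) gave a pseudo-polynomial 4 approximation to the best pooling for throughput, and a 3.164 approximation for welfare. We bring both ratios below 2. For any interaction graph and any explicitly given monotone step curves of supply and demand, we give randomized polynomial-time algorithms with expected ratio 1.9995 for throughput and 1.9975 for welfare. The degree of the polynomial is a large constant. For welfare, we also give a simple deterministic algorithm that is within a factor 2 of the best unrestricted visibility graph, and we show that no pooling algorithm can guarantee a smaller factor against that benchmark.

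**Keywords:** online marketplaces, market segmentation, configuration LP, randomized rounding

## 1. INTRODUCTION

In many online markets for lodging, labor and goods, prices are left to the participants, while the platform decides who is shown to whom. This decision matters because it determines which agents compete with each other, and hence the prices at which they trade. Banerjee et al. [5] posed it as an optimization problem: partition the agent types into separate markets so as to maximize the volume of trade or the surplus it creates.

The difficulty is that buyers and sellers are complements, so standard allocation algorithms do not apply directly. The solution in [5] keeps only *stars*, which are pools with a single type on one side, and requires all star centers to lie on the same side of the market. This costs a factor 2, and solving the remaining allocation problem costs a further factor. We avoid the first loss by optimizing fractionally over all pools, and then show that rounding loses strictly less than 2.

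### 1.1 Our Model and Results

We use the model of [5], stated formally in Section 2. Each type has a monotone demand or supply curve, and a bipartite *interaction graph* records which types are compatible. A *pool* is a set of types in which every buyer type is compatible with every seller type. The platform partitions the types into pools to maximize total *throughput* or *welfare*.

**Summary of our Results.** The following hold for arbitrary interaction graphs and arbitrary monotone step curves, given explicitly. Section 2.1 explains how to discretize continuous curves.

- (Sections 3.1 and 3.2) For $n$ types, the linear program over all pools can be solved to within $1+\epsilon$ of the best pooling in time $n^{O(1/\epsilon)}$ times a polynomial in the input size. Rounding it gives a randomized $2+\epsilon$ approximation for both objectives.
- (Sections 3.3 and 3.4) Our main result, Theorem 3.9, is a randomized polynomial-time **1.9995 approximation for throughput and 1.9975 approximation for welfare**, relative to the best pooling. This improves the ratios 4 and 3.164 of [5, Theorems 4.9 and 4.7].
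- (Section 3.5) For welfare, a deterministic algorithm finds stars worth at least half the optimum over all visibility graphs. Against this stronger benchmark, the factor 2 is tight even for arbitrary pools.

The margin below 2 is small, and the main algorithm is not practical. Its purpose is to show that 2 is not the approximation threshold for either objective.

The main proof compares two ways of rounding. The first loses at most a factor 2. It loses less if trading partners often share a pool in the fractional solution or, for throughput, if the volume of a type varies between its pools. When these gains are small, a second rounding recombines the fractional pools into new stars and recovers more than half of their value.

### 1.2 Related Work

The closest work is [5], which also shows NP-hardness of approximation within a factor better than $16/15$. We know of no later improvement of its ratios for general curves. Subsequent papers study different models, including Bertrand competition among displayed sellers [8, 14] and platform-set prices on a metric space [2].

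Several of our tools are standard. Correlated rounding of labels is due to Kleinberg and Tardos [12]. We use its exponential-clock form [6]; see also [4] for hypergraph matching. Abraham et al. [1] round a configuration LP with a loss of 2 when values are sums over pairs of items. Solving such programs by approximate separation is also well established [10]. The $1-1/e$ bound for independent assignment goes back to work on budgeted allocation [3]; see also [9]. For spanning star forests, Chen et al. [7] sample centers independently from an LP solution, and Nguyen et al. [13] split a tree into stars by depth parity, a device also used in [5].

Our contributions are the reduction to pools with one small side, the choice of clock speeds, the recombination of pools that clear at different prices, and the trade-off between the two roundings.

## 2. PROBLEM FORMULATION

Let $\mathcal D$ and $\mathcal S$ be the demand and supply types, $V=\mathcal D\cup\mathcal S$ and $n=|V|$. The interaction graph is a bipartite graph $G=(V,E)$.

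The input lists a finite set $\mathcal Q$ of nonnegative rational prices. For each type and each price in $\mathcal Q$, it gives the rational mass of agents having that reservation value or cost. Agents are non-atomic. Let $H_i(p)$ be the mass of type-$i$ buyers with value at least $p$, and let $F_j(p)$ be the mass of type-$j$ sellers with cost at most $p$. Arrival rates are included in these curves.

### 2.1 Equilibrium and Objectives

A *pool* is a set $P\subseteq V$ in which every demand type is adjacent to every supply type. Let $H_P$ and $F_P$ be its total demand and supply curves. Its throughput and welfare are

$$\mathcal T(P)=\max_p\min\{H_P(p),F_P(p)\},\qquad \mathcal W(P)=\int_0^\infty\min\{H_P(p),F_P(p)\}\,dp .$$

We write $\mathrm{val}$ for the objective under consideration, and $\mathrm{OPT}$ for its maximum total over partitions of $V$ into pools. We assume $\mathrm{OPT}>0$.

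**Clearing prices.** An agent is *willing* at price $p$ if her surplus from trading at $p$ is nonnegative, and *eager* if it is positive. Let $A_v(p)$ be the total surplus of the willing agents of type $v$. A price $p$ *clears* $P$ if the eager mass on each side is at most $z=\min\{H_P(p),F_P(p)\}$. The smallest $p\in\mathcal Q$ at which eager demand is at most $F_P(p)$ has this property.

Below a clearing price we have $F_P\le z\le H_P$, and above it we have $H_P\le z\le F_P$. Hence

$$\mathcal T(P)=z,\qquad \mathcal W(P)=\sum_{v\in P}A_v(p).$$

A *trade* selects equal masses of buyers and sellers. Its *gains* are their total value minus their total cost. The gains equal the total surplus of the selected agents at any common price, so $\mathcal W(P)$ is at least the gains of every trade within $P$.

For each pool, fix a clearing price and a trade of volume $z$ that uses all eager agents and only willing agents. Call the selected agents the *traders*, and let $q_v(P)$ be the mass of traders of type $v$. Deleting types with $q_v(P)=0$ does not change the value, and we do so whenever we use these quantities. Put $\sigma_v(P)=1/2$ for throughput and $\sigma_v(P)=A_v(p)/q_v(P)$ for welfare. In both cases $\mathrm{val}(P)=\sum_v q_v(P)\sigma_v(P)$.

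**Lemma 2.1.** *Let $P'\subseteq P$, and let numbers $0\le q'_v\le q_v(P)$, for $v\in P'$, have the same total on both sides. Then $\mathrm{val}(P')\ge\sum_{v\in P'}q'_v\sigma_v(P)$.*

*Proof.* Select a $q'_v/q_v(P)$ fraction of the traders of each type, uniformly across reservation prices. All of them are willing at the clearing price of $P$. The stated sum is the volume of this trade for throughput, and its gains for welfare. □

**Continuous curves.** Suppose the curves are continuous and bounded by $R$ on a price range $[0,p_{\max}]$, and that we can compute where each reaches a given level. Round each curve down to powers of $1+\epsilon$, and to zero below a level $\eta$. This gives $O(\epsilon^{-1}\log(R/\eta))$ steps per curve. By the formulas for $\mathcal T$ and $\mathcal W$, our guarantees carry over up to a factor $1+\epsilon$ and an additive error $n\eta\max\{1,p_{\max}\}$.

## 3. POOLING ALGORITHMS

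### 3.1 A Relaxation over All Pools

We use the configuration LP

$$\max\ \sum_P y_P\,\mathrm{val}(P)\quad\text{subject to}\quad \sum_{P\ni v}y_P\le1\ \ (v\in V),\qquad y\ge0 .$$

Its dual minimizes $\pi(V)$ over $\pi\ge0$ subject to $\pi(P)\ge\mathrm{val}(P)$ for all pools, where $\pi(P)=\sum_{v\in P}\pi_v$.

Separation appears to require a search over all complete bipartite subgraphs. The next lemma shows that a much smaller search suffices. Call a pool *$k$-thin* if one of its sides has at most $k$ types.

**Lemma 3.1.** *Let $\pi\ge0$ and $\gamma>0$. If $\gamma\,\mathrm{val}(P)\le\pi(P)$ for all $k$-thin pools, then $\gamma\,\mathrm{val}(P)\le(1+1/k)\pi(P)$ for all pools.*

*Proof.* Let $P$ have volume $z>0$. Lay its demand types along $(0,z]$ as consecutive intervals of lengths $q_v(P)$, in non-increasing order of $\pi_v$. Do the same for its supply types.

Scan from left to right. Make a cut at the first point where at least $k$ intervals of each side have ended since the previous cut, and repeat. Let $P_a$ be the set of types whose intervals meet the $a$-th piece in positive length.

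At each cut, the $k$-th interval of one side has just ended, so exactly $k$ types of that side meet the piece. If a final piece remains after the last cut, some side has fewer than $k$ types in it. Thus every $P_a$ is $k$-thin. Applying Lemma 2.1 to the lengths within each piece gives $\sum_a\mathrm{val}(P_a)\ge\mathrm{val}(P)$.

At most one interval continues across any cut. It is preceded by at least $k$ intervals of its own side that end in the current piece, and each of these has at least as large a $\pi$-value. Its $\pi$-value is therefore at most $1/k$ times their total. Since every interval ends in exactly one piece, $\sum_a\pi(P_a)\le(1+1/k)\pi(P)$. Summing the hypothesis over the $P_a$ proves the lemma. □

**Lemma 3.2.** *Fix $k$ and $\epsilon\in(0,1)$, and let $\gamma=(1-\epsilon)/(1+\epsilon)$. Given $\pi\ge0$, in polynomial time we can either find a pool with $\mathrm{val}(P)>\pi(P)$, or conclude that $\gamma\,\mathrm{val}(P)\le\pi(P)$ for every $k$-thin pool.*

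*Proof.* Suppose $P=K\cup L^*$ has sides $K$ and $L^*$, with $|K|\le k$ and $\gamma\,\mathrm{val}(P)>\pi(P)$. Let $p$ be its clearing price and $z>0$ its volume. By enumeration, we may assume that we know $K$, $p$, and a power of two $z'\in[z,2z)$. There are polynomially many choices of $z'$, since $z$ lies between the smallest positive input mass and the total mass.

Let $q_u^-$ and $q_u^+$ be the eager and willing masses of type $u$ at $p$. Let $L$ consist of the common neighbors $u$ of $K$ with $q_u^-\le z'$. Then $L^*\subseteq L$. Put $\eta=\epsilon z'/(2n)$, so that $n\eta\le\epsilon z$. Give each $u\in L$ the integer vector

$$\Big(\lfloor q_u^-/\eta\rfloor,\ \lfloor\min\{q_u^+,z'\}/\eta\rfloor\Big)$$

and a reward, equal to $-\pi_u$ for throughput and $\gamma A_u(p)-\pi_u$ for welfare.

Sums of these vectors have entries at most $2n^2/\epsilon$. For each attainable sum, dynamic programming finds a subset $L'\subseteq L$ of maximum reward. We test whether $\mathrm{val}(K\cup L')>\pi(K\cup L')$ for each of these subsets.

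Consider the subset $L'$ with the same vector sum as $L^*$. Its reward is at least that of $L^*$. Its eager mass is at most $(1+\epsilon)z$, and its willing mass is at least $(1-\epsilon)z$. The side $K$ satisfies both bounds as well. In particular, $\mathcal T(K\cup L')\ge(1-\epsilon)z\ge\gamma z$.

For welfare, take a $\gamma$ fraction of the eager agents on each side. They have mass at most $(1-\epsilon)z$, and we can bring each side to exactly this mass with other willing agents. Hence $\mathcal W(K\cup L')\ge\gamma\sum_{v\in K\cup L'}A_v(p)$.

For either objective, it follows that

$$\mathrm{val}(K\cup L')-\pi(K\cup L')\ \ge\ \gamma\,\mathrm{val}(P)-\pi(P)\ >\ 0,$$

so one of the tests succeeds. □

**Lemma 3.3.** *For fixed $\epsilon>0$, we can find in polynomial time a feasible LP solution with polynomial support and value $\Lambda\ge(1-4\epsilon)\mathrm{OPT}$.*

*Proof.* We use the following property of the ellipsoid method [11]. Consider a bounded system of inequalities, each of polynomial bit length, and a routine that either accepts a query point or returns a violated inequality. After polynomially many queries, either a point has been accepted or the returned inequalities are infeasible.

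Let $k=\lceil1/\epsilon\rceil$ and $\beta=\gamma/(1+1/k)$. For a target $B$, run the method on the dual constraints together with $\pi(V)\le B$. Check $\pi\ge0$ and $\pi(V)\le B$ directly, and use Lemma 3.2 for the pool constraints.

If a point $\pi$ is accepted, then summing Lemma 3.1 over an optimal partition gives $\beta\,\mathrm{OPT}\le\pi(V)\le B$. So whenever $B<\beta\,\mathrm{OPT}$, the method ends with polynomially many pools that certify infeasibility. By duality, the LP restricted to these pools has value greater than $B$.

Let $\nu$ be the largest value of a pool with two types. Since $\min\{\sum_iH_i,\sum_jF_j\}\le\sum_{i,j}\min\{H_i,F_j\}$, we have $\nu\le\mathrm{OPT}\le n^2\nu$. Try targets from $\beta\nu/2$ to $n^2\nu$ in multiplicative steps of $1+\epsilon$, and keep the best restricted solution. Its value is at least $\beta\,\mathrm{OPT}/(1+\epsilon)\ge(1-4\epsilon)\mathrm{OPT}$. □

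### 3.2 Rounding with Clocks

Fix a feasible solution $y$ of value $\Lambda>0$. From now on, $C$ ranges over the pools of positive value in its support, and $z_C$ is the volume of $C$.

Each buyer–seller pair of types in $C$ defines a *link* $e=(C,u,v)$. We order the pair so that $q_u(C)\le q_v(C)$, breaking ties arbitrarily, and call $u$ the *tail* and $v$ the *head*. The flow and the weight of the link are

$$f_e=\frac{q_u(C)\,q_v(C)}{z_C},\qquad w_e=y_C\,f_e\,\big(\sigma_u(C)+\sigma_v(C)\big).$$

Within $C$, the flows at each type $v$ sum to $q_v(C)$. Therefore $\sum_ew_e=\Lambda$.

The *overlap* of a link $e$ between $u$ and $v$, and the mean overlap, are

$$\omega_e=\omega_{uv}=\sum_{C\ni u,v}y_C,\qquad \omega=\frac1\Lambda\sum_ew_e\omega_e .$$

For throughput we need a second parameter, which measures how much the volume of a type varies between pools. Define

$$m_v=\Big(\sum_{C\ni v}y_C\sqrt{q_v(C)}\Big)^2,\qquad t_{v,C}=\sqrt{\frac{m_v}{q_v(C)}},\qquad h=2-\frac1\Lambda\sum_vm_v .$$

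For throughput, the links of $C$ at $v$ have total weight $y_Cq_v(C)$. Moreover,

$$\sum_v\sum_{C\ni v}y_Cq_v(C)=2\Lambda,\qquad \sum_{C\ni v}y_Cq_v(C)\,t_{v,C}=m_v,\qquad \sum_{C\ni v}y_Cq_v(C)\,t_{v,C}^2\le m_v .$$

These relations give

$$\sum_{e=(C,u,v)}w_e\,(t_{u,C}+t_{v,C})=(2-h)\Lambda \tag{1}$$

and

$$\sum_{e=(C,u,v)}w_e\,(1-t_{v,C})^2\ \le\ \sum_v\sum_{C\ni v}y_Cq_v(C)(1-t_{v,C})^2\ \le\ h\Lambda . \tag{2}$$

In particular, $h\ge0$.

**Lemma 3.4.** *For either objective, $y$ can be rounded to a pooling of expected value at least $\Lambda/(2-\omega)$. For throughput, it can also be rounded to a pooling of expected value at least $\Lambda/(2-h)$.*

*Proof.* Choose speeds $\rho_{v,C}>0$ for $v\in C$, and set $\rho_{v,C}=0$ otherwise. Draw independent exponential variables $Z_C$ with rates $y_C$. Each type $v$ joins the pool $C\ni v$ that minimizes $Z_C/\rho_{v,C}$. Types in no pool stay alone. Every resulting group is a subset of a pool, and hence is a pool.

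Both ends of $e=(C,u,v)$ join $C$ exactly when, for all $C'\ne C$,

$$Z_{C'}>Z_C\cdot\max\Big\{\frac{\rho_{u,C'}}{\rho_{u,C}},\frac{\rho_{v,C'}}{\rho_{v,C}}\Big\},$$

ignoring ties of probability zero. Integrating over $Z_C$, this event has probability $y_C/D_e$, where

$$D_e=\sum_{C'}y_{C'}\max\Big\{\frac{\rho_{u,C'}}{\rho_{u,C}},\frac{\rho_{v,C'}}{\rho_{v,C}}\Big\}.$$

Apply Lemma 2.1 to the flows of the surviving links in each pool. By Cauchy–Schwarz, the expected value is at least

$$\sum_e\frac{w_e}{D_e}\ \ge\ \frac{\Lambda^2}{\sum_ew_eD_e}.$$

If all speeds with $v\in C$ equal 1, then $D_e\le2-\omega_e$, which gives the first bound. If $\rho_{v,C}=\sqrt{q_v(C)}$, then bounding the maximum by the sum gives $D_e\le t_{u,C}+t_{v,C}$. The second bound now follows from (1). □

Lemmas 3.3 and 3.4 already give a $2+\epsilon$ approximation for both objectives. To go below 2, it remains to handle solutions with small $\omega$ and, for throughput, small $h$.

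### 3.3 Rounding with Random Centers

We now build stars whose leaves may come from different pools of $y$. For a link $e=(C,u,v)$, define

$$a_e=\frac{y_Cf_e}{q_u(C)},\qquad r_e=\frac{q_u(C)}{q_v(C)}\le1,\qquad g_e=q_u(C)\big(\sigma_u(C)+\sigma_v(C)\big).$$

The link uses a share $a_e$ of its tail and a share $a_er_e$ of its head. The number $g_e$ is the value of using the whole tail on this link, and $a_eg_e=w_e$.

Let $\ell_v$ be the sum of $a_e$ over links with tail $v$. Let $c_v$ be the sum of $a_er_e$ over links with head $v$. Then

$$\ell_v+c_v=\sum_{C\ni v}y_C\le1,\qquad \sum_{e\text{ with tail }u\text{ and head }v}a_e\le\omega_{uv}. \tag{3}$$

The second inequality holds because each pool has at most one link between $u$ and $v$, and $a_e\le y_C$.

Put $s=0.85$ and $x_v=0.1+sc_v$. By (3),

$$1-x_v\ge0.05+s\ell_v. \tag{4}$$

The rounding has three steps.

1. Make each type $v$ a *center* independently with probability $x_v$. Let $\xi_v$ be the indicator of this event.
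2. Give each link $e$ with head $v$ the *offer* $sa_e\xi_v/x_v$. For each type $u$, go through the links with tail $u$ in non-increasing order of $g_e$. Set $\phi_e$ as large as possible, subject to being at most the offer and keeping the total for $u$ at most $1-x_u$.
3. Each non-center $u$ independently selects at most one link with tail $u$, selecting $e$ with probability $\phi_e/(1-x_u)$. It then joins the head of that link.

Only centers are joined, so the output is a partition into stars and singletons. We first bound the value lost in step 2.

**Lemma 3.5.** *We have $\mathbb E\phi_e\le sa_e$ for every link, and $\mathbb E\sum_e\phi_eg_e\ge s(1-38.25\,\omega)\Lambda$.*

*Proof.* The first claim holds because the offer has mean $sa_e$. For the second, fix $u$. Let $R_\tau$ be the total offer on links with tail $u$ and $g_e>\tau$. The greedy order gives

$$\sum_{e\text{ with tail }u}\phi_eg_e=\int_0^\infty\min\{1-x_u,R_\tau\}\,d\tau .$$

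By (4), $\mathbb ER_\tau\le1-x_u-0.05$. Since $(d-0.05)^+\le5d^2$ for all real $d$,

$$\mathbb E\min\{1-x_u,R_\tau\}\ \ge\ \mathbb ER_\tau-5\,\mathrm{Var}(R_\tau).$$

Let $a_{v,\tau}$ be the sum of $a_e$ over links with tail $u$, head $v$ and $g_e>\tau$. Using independence, $x_v\ge0.1$ and (3), we get

$$\mathbb ER_\tau=s\sum_va_{v,\tau},\qquad \mathrm{Var}(R_\tau)=s^2\sum_v\frac{1-x_v}{x_v}\,a_{v,\tau}^2\le9s^2\sum_v\omega_{uv}\,a_{v,\tau}.$$

The integral of $a_{v,\tau}$ over $\tau$ is the total weight of the links with tail $u$ and head $v$. Integrating and summing over $u$ gives the lower bound $s\Lambda-45s^2\omega\Lambda$, and $45s=38.25$. □

Next we consider a single center $v$. Condition on the indicators $\xi$ of *all types on the side of $v$*, with $\xi_v=1$. This fixes $\phi_e$ for every link whose tail lies on the opposite side. The types on that side then act independently, and each link $e$ with head $v$ is selected with probability exactly $\phi_e$. Furthermore,

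$$\sum_{e\text{ with head }v}\phi_er_e\ \le\ \frac{sc_v}{x_v}\ \le\ \frac{17}{19}. \tag{5}$$

Put $\Gamma=0.66$. By concavity, $1-\exp(-M)\ge\Gamma M$ for $0\le M\le17/19$. So if $Y_u\in[0,1]$ are independent and their means sum to $M\le17/19$, then

$$\mathbb E\min\Big\{1,\sum_uY_u\Big\}\ \ge\ \mathbb E\Big[1-\prod_u(1-Y_u)\Big]\ \ge\ 1-\exp(-M)\ \ge\ \Gamma M. \tag{6}$$

#### 3.3.1 Welfare

**Lemma 3.6.** *The expected welfare of the stars is at least $0.561\,(1-38.25\,\omega)\Lambda$.*

*Proof.* Let $J$ be the set of selected links with head $v$. Take numbers $\theta_e\in[0,1]$ with $\sum_{e\in J}\theta_er_e\le1$. For each $e=(C,u,v)\in J$, match a $\theta_e$ fraction of the traders of $u$ in $C$ with a $\theta_er_e$ fraction of the traders of $v$ in $C$. The two masses are equal, and the gains are $\theta_eg_e$.

The tails are distinct, and at each reservation price the fraction of type $v$ used is at most $\sum_e\theta_er_e\le1$. So these matches form a trade in the star. Choosing the $\theta_e$ greedily by $g_e/r_e$ shows that the welfare of the star is at least

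$$\int_0^\infty\min\Big\{1,\sum_{e\in J:\ g_e/r_e>\tau}r_e\Big\}\,d\tau .$$

For fixed $\tau$, the tails contribute independent amounts in $[0,1]$ to the inner sum. By (5) and (6), the conditional expectation of the integral is at least $\Gamma\sum_e\phi_eg_e$, summed over links with head $v$. If $v$ is not a center, that sum is zero. Now remove the conditioning, sum over $v$, and apply Lemma 3.5 with $\Gamma s=0.561$. □

#### 3.3.2 Throughput

For throughput, all trades in a star must take place at one price, although its links may come from pools with different prices. The next lemma bounds the cost of this requirement. For $e=(C,u,v)$, write $X_e=q_v(C)$. Note that now $g_e=q_u(C)\le X_e$.

**Lemma 3.7.** *Let $J$ be the set of selected links with head $v$, and let $T$ be the throughput of their star. For any $m>0$, put $g'_e=g_e\min\{1,m/X_e\}$. Then*

$$T\ \ge\ m\Big(1-\prod_{e\in J}\big(1-g'_e/m\big)\Big)-\sum_{e\in J}g_e\,(1-X_e/m)^+ .$$

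*Proof.* Call $e\in J$ *high* if $X_e>T$, and *low* otherwise. We claim that $\sum_{\text{high}}g_e\le T$.

Suppose not, and suppose $v$ is a demand type. Take the largest clearing price among the pools of the high links. At this price $v$ demands more than $T$, and by monotonicity the tail of each high link supplies at least $g_e$. The star would then have throughput greater than $T$, a contradiction. If $v$ is a supply type, use the smallest such price instead.

Every factor $1-g'_e/m$ lies in $[0,1]$, so the lemma is immediate when $T\ge m$. Otherwise, the product over high links is at least $1-T/m>0$, and the product over low links is at least $1-\sum_{\text{low}}g_e/m$. Since $m-T\le m-X_e$ for low links,

$$m\prod_{e\in J}(1-g'_e/m)\ \ge\ (m-T)\Big(1-\sum_{\text{low}}\frac{g_e}m\Big)\ \ge\ m-T-\sum_{\text{low}}g_e\Big(1-\frac{X_e}m\Big).$$

Rearranging proves the lemma. □

**Lemma 3.8.** *The expected throughput of the stars is at least $\big(0.561\,(1-38.25\,\omega)-1.7\sqrt h\,\big)\Lambda$.*

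*Proof.* Apply Lemma 3.7 at a center $v$ with $m=m_v$. For $e=(C,u,v)$, write $t_e=t_{v,C}$, so that $m/X_e=t_e^2$. Since $g'_e/m\le r_e$, inequalities (5) and (6) apply to the product. The conditional expected throughput of the star is therefore at least

$$\sum_{e\text{ with head }v}\phi_eg_e\Big(\Gamma\min\{1,t_e^2\}-(1-t_e^{-2})^+\Big)\ \ge\sum_{e\text{ with head }v}\phi_eg_e\big(\Gamma-2|1-t_e|\big).$$

Here we used $1-t^2\le2(1-t)$ for $t\le1$, and $1-t^{-2}\le2(t-1)$ for $t\ge1$.

Remove the conditioning and sum over $v$. By the two parts of Lemma 3.5, the expected throughput is at least

$$\Gamma s\,(1-38.25\,\omega)\Lambda-2s\sum_ew_e|1-t_e| .$$

By (2) and Cauchy–Schwarz, the last sum is at most $\sqrt h\,\Lambda$. □

### 3.4 Combining the Roundings

**Theorem 3.9.** *For arbitrary interaction graphs and explicitly given monotone step curves, there are randomized polynomial-time algorithms that return poolings with expected throughput at least $\mathrm{OPT}/1.9995$ and expected welfare at least $\mathrm{OPT}/1.9975$, respectively.*

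*Proof.* Apply Lemma 3.3 with $\epsilon=2\cdot10^{-5}$, so that $\Lambda\ge0.99992\,\mathrm{OPT}$. Run the applicable roundings from Sections 3.2 and 3.3, and return the best outcome. Its expected value is at least each of the bounds proved above.

*Welfare.* If $\omega\ge0.0028$, Lemma 3.4 gives $\Lambda/1.9972$. Otherwise, Lemma 3.6 gives at least

$$0.561\,(1-38.25\cdot0.0028)\,\Lambda>0.5009\,\Lambda>\Lambda/1.9972 .$$

*Throughput.* If $\max\{\omega,h\}\ge0.0007$, Lemma 3.4 gives $\Lambda/1.9993$. Otherwise, Lemma 3.8 gives at least

$$\Big(0.561\,(1-38.25\cdot0.0007)-1.7\sqrt{0.0007}\Big)\Lambda>0.5009\,\Lambda>\Lambda/1.9993 .$$

Finally, $1.9972/0.99992<1.9974$ and $1.9993/0.99992<1.99947$. The remaining slack covers the finite precision used for square roots and random variables. □

### 3.5 General Visibility Graphs

The platform could also display an arbitrary subgraph of $G$, as discussed in [5, Section 4.4]. Let $W^*$ be the largest gains obtainable by matching masses of buyers and sellers along edges of $G$. The equilibrium welfare of every visibility subgraph is at most $W^*$. Displaying all of $G$ attains $W^*$, because a competitive equilibrium maximizes gains. The next theorem determines how much of $W^*$ pools can retain.

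**Theorem 3.10.** *For arbitrary interaction graphs and explicitly given monotone step curves, a deterministic polynomial-time algorithm finds disjoint stars with welfare at least $W^*/2$. For every $\delta>0$, there is an instance in which every pooling has welfare below $(1/2+\delta)W^*$.*

*Proof.* Compute $W^*$ by linear programming, with variables for the mass traded by each type at each reservation price and for the flow on each edge. Shifting flow alternately around a cycle preserves the total at every type, and hence the gains. So we can make the support of the flow a forest.

Give edge $ij$ a weight equal to its flow times the difference between the average value of the trading buyers of $i$ and the average cost of the trading sellers of $j$. These weights sum to $W^*$.

Root each tree, and split its edges into two classes by the parity of the depth of the parent. Each class consists of disjoint stars. Selecting proportional fractions of the traders, as in Lemma 2.1, shows that the welfare of each star is at least the total weight of its edges. The better class therefore has welfare at least $W^*/2$.

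For the lower bound, take $N\ge2$ supply types, each with mass 1 and cost 0. A *common* demand type, with mass $N$ and value 1, is adjacent to all of them. Each supply type also has a *private* demand type, with mass $1/N$ and value $N$. Serving the private buyers first gives $W^*=2N-1$.

A pool with two or more supply types contains no private type, so it earns at most 1 per supply type. A pool with one supply type earns less than 2, and it earns more than 1 only if it contains the common type. Thus $\mathrm{OPT}\le N+1$, and $(N+1)/(2N-1)\to1/2$. □

Consequently, no analysis that compares pools with $W^*$ can give a ratio below 2. Theorem 3.9 avoids this obstacle because the configuration LP retains the requirement that trade take place within pools.

## 4. CONCLUSION

Both pooling objectives admit approximation ratios below 2 for arbitrary interaction graphs and monotone step curves. Three questions remain open.

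- *The approximation threshold:* A wide gap separates our ratios from the $16/15$ hardness bound of [5]. What is the integrality gap of the configuration LP?
- *Faster algorithms:* Lemma 3.2 enumerates the small side of a pool. Can a ratio below 2 be obtained with a polynomial of low degree?
- *Throughput under general visibility:* Our throughput guarantee is relative to the best pooling. What fraction of the throughput of the best visibility graph can pools always retain?

## 5. REFERENCES

[1] I. Abraham, M. Babaioff, S. Dughmi, and T. Roughgarden. Combinatorial auctions with restricted complements. In *EC*, 2012.

[2] R. Alijani, S. Banerjee, S. Gollapudi, K. Kollias, and K. Munagala. The segmentation-thickness tradeoff in online marketplaces. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2019.

[3] N. Andelman and Y. Mansour. Auctions with budget constraints. In *SWAT*, 2004.

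[4] G. Anegg, H. Angelidakis, and R. Zenklusen. Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture. arXiv:2009.00697, 2020.

[5] S. Banerjee, S. Gollapudi, K. Kollias, and K. Munagala. Segmenting two-sided markets. In *WWW*, 2017.

[6] N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

[7] N. Chen, R. Engelberg, C. T. Nguyen, P. Raghavendra, A. Rudra, and G. Singh. Improved approximation algorithms for the spanning star forest problem. *Algorithmica*, 65(3):498–516, 2013.

[8] S. R. Etesami. Online assortment and market segmentation under Bertrand competition with set-dependent revenues. arXiv:2003.07695, 2020.

[9] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1):122–142, 2009.

[10] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36(3):416–431, 2011.

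[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

[13] C. T. Nguyen, J. Shen, M. Hou, L. Sheng, W. Miller, and L. Zhang. Approximating the spanning star forest problem and its application to genomic sequence alignment. *SIAM Journal on Computing*, 38(3):946–962, 2008.

[14] Z. Zheng and R. Srikant. Optimal search segmentation mechanisms for online platform markets. arXiv:1908.07489, 2019.
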